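\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Exact Posterior Uncertainty for a Stochastic Inverse Source Problem via Three-Term Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a parabolic equation is driven by one Brownian motion, the covariance of its terminal state is severely ill-conditioned. We study the Bayesian posterior for the source that results from keeping this covariance unchanged. The data are $N^2$ terminal states, observed everywhere and without measurement error. The prior covariance is $\tau^2(-A)^{-\alpha}$, where $A$ is the Dirichlet elliptic operator and $\alpha>d/2$. The noise intensity is known, Lipschitz, and not identically zero on the boundary. We prove that the posterior eigenvalues, divided by an explicit multiple of $N^{-4\alpha/(2\alpha+1)}$, converge in $\ell^1$ to those of $(e^{\mathsf x}+e^{\mathsf y}+e^{-\alpha\mathsf x-\alpha\mathsf y})^{-1}$ with $[\mathsf x,\mathsf y]=i\pi$, an operator known from quantized mirror curves. The posterior variance concentrates in a boundary layer. For a fixed source in the Cameron--Martin space, the coverage of credible balls tends to a limit strictly between the nominal level and one. The limit is unchanged by adding any $L^2$ function supported in an interior compact set near which the coefficients and the intensity are smooth. Finally, Tikhonov regularization with nonrandom weights bounded above and below has a Bayes risk that is larger by a power of $N$.
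\end{abstract}

\section{Introduction}
Inverse source problems for stochastic parabolic equations have mostly been studied through uniqueness and stability. L\"u obtained uniqueness results from Carleman estimates (\cite{Lu}; see also \cite{LW}). Niu et al.\ recovered the sources of a stochastic fractional diffusion equation from the statistics of its terminal state (\cite{NHZ}). Recent papers treat source supports and point sources (\cite{LLQW,WL}). Song and Zhang considered $N^2$ independent terminal states and bounded the mean square error of Tikhonov regularization by $CN^{-4/3}$ for sources in the domain of $A^2$ (\cite{SZ}). They also formulated the Bayesian maximum a posteriori (MAP) problem. Because the data covariance $\Sigma$ is ill-conditioned, they replaced it by pointwise weights that become constant during the iteration, and they approximated the posterior by a Gaussian with diagonal covariance.

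The asymptotic theory of Gaussian posteriors was developed for noise of a different kind. Knapik et al.\ found contraction rates and coverage for white noise. There, credible balls have coverage tending to one if the prior undersmooths, and can have coverage tending to zero if it oversmooths (\cite{KVZ}). Bochkina and Rodrigues treated diagonal coloured noise (\cite{BR}). Agapiou et al.\ and Math\'e allowed operators that do not commute, under conditions linking them to the prior covariance (\cite{ALS,Ma}). These conditions fail for the covariance in \cite{SZ} (Remark \ref{rem:link}), and we have found no description of the posterior that is being approximated there. We therefore ask:
\begin{itemize}
\item Q1: What does the exact posterior covariance look like when $N$ is large?
\item Q2: Where in the domain is the uncertainty, and do credible balls cover a fixed, possibly non-smooth, source?
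\item Q3: How much is lost by using pointwise weights or a diagonal posterior covariance?
\end{itemize}

The model is that of \cite{SZ}:
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
du&=Au\,dt+R(t)f(x)\,dt+g(x)\,dw(t),&&(x,t)\in D\times(0,T],\\
u&=0,&&(x,t)\in\partial D\times(0,T],\\
u&=u_0,&&x\in D,\ t=0.
\end{aligned}\right.
\end{equation}
Here $D\subset\mathbb R^d$ is a bounded Lipschitz domain and $w$ is a scalar Brownian motion. The operator is $Au=\operatorname{div}(a\nabla u)-a_0u$, where $a,a_0\in C^1(\bar D)$, $a_0\ge0$, and the matrix $a$ is symmetric and uniformly positive. Only $f$ is unknown. The data are
\begin{equation}\label{eq:data}
h^{(i)}=u^{(i)}(\cdot,T)\in L^2(D),\qquad i=1,\dots,N^2,
\end{equation}
generated by independent Brownian motions.

{\bf The results are as follows.}

Let $R$ be bounded, bounded away from zero, and have a limit $R_T$ at $T$. Take the prior $\mathcal N(0,\tau^2(-A)^{-\alpha})$ with $\alpha>d/2$. Suppose that $g$ is Lipschitz and that
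\begin{equation}\label{eq:B}
B=\int_{\partial D}g^2\sqrt{\nu\cdot a\nu}\,dS>0,
\end{equation}
where $\nu$ is the outer normal and $dS$ is counting measure if $d=1$. Both examples in \cite{SZ} satisfy the conditions on $R$ and $g$. Theorem \ref{th:main} shows that the eigenvalues of the posterior covariance, divided by
\[
\varepsilon_N=\tau^2\Big(\frac{2B}{\tau^2R_T^2N^2}\Big)^{\frac{2\alpha}{2\alpha+1}},
\]
converge in $\ell^1$ to the eigenvalues of
\begin{equation}\label{eq:three}
\big(e^{\mathsf x}+e^{\mathsf y}+e^{-\alpha\mathsf x-\alpha\mathsf y}\big)^{-1},\qquad[\mathsf x,\mathsf y]=i\pi .
\end{equation}
Such three-term operators arise in topological string theory (\cite{GHM}). Kashaev and Mari\~no computed their kernels (\cite{KM}), and Laptev et al.\ found their eigenvalue asymptotics (\cite{LST}). For $\alpha=1$, \eqref{eq:three} is the operator of local $\mathbb P^2$. Thus the domain, the dimension and the coefficients enter the limit only through $B/R_T^2$. This answers Q1.

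For Q2, we show that the posterior variance lies in a boundary layer of width $O(N^{-2/(2\alpha+1)})$. We also find the limiting error distribution and coverage for each fixed source $f=f_1+f_2$. Here $f_1$ is in the Cameron--Martin space of the prior, and $f_2$ is any $L^2$ function supported in a compact subset of $D$ near which $a,a_0,g$ are smooth. Such interior kinks and jumps have no effect at leading order, however smooth the prior is. For Q3, we prove that nonrandom weights bounded above and below give at best the rate with $\alpha-d/2$ in place of $\alpha$. We also show that the variance of the diagonal variational approximation on a mesh, when it exists, vanishes as the mesh is refined.

Section 2 constructs the posterior without inverting $\Sigma$. Section 3 proves the limit theorem, and Section 4 applies it to uncertainty quantification. Section 5 examines the two approximations. Section 6 computes the constants for the examples of \cite{SZ}, and Section 7 concludes.

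\section{Preliminaries}
In this section we reduce the data to their mean, state the assumptions, and identify the posterior.

\subsection{The mild solution and the noise intensity}
Write $L=-A$, with orthonormal eigenfunctions $\varphi_n$ and eigenvalues $0<\lambda_n\asymp n^{2/d}$. The inner product and norm of $L^2(D)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $g_n=\langle g,\varphi_n\rangle$. Those of $L^2(0,\infty)$ are $(\cdot,\cdot)_2$ and $\|\cdot\|_2$. Functions on $(0,T)$ are extended by zero, and $\widehat v(\lambda)=\int_0^\infty e^{-\lambda s}v(s)\,ds$. The eigenvalues of a nonnegative compact operator, in decreasing order, are $\mu_k(\cdot)$. The $Z_k$ are independent standard normal variables. Positive constants $c,C$ do not depend on $N$.

\begin{Assumption}\label{A1}
$u_0,g\in L^2(D)$, $0<c_R\le R\le C_R$, and $R(t)\to R_T$ as $t\uparrow T$. The prior is $\mathcal N(0,C_0)$ with $C_0=\tau^2L^{-\alpha}$, $\tau>0$ and $\alpha>d/2$. Under the prior, $f$ is independent of the Brownian motions.
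\end{Assumption}

\begin{Assumption}\label{A2}
For some $\kappa>0$ and $0<\theta<1$,
\[
U(\lambda):=\sum_{\lambda_n\le\lambda}\lambda_ng_n^2\sim\frac{\kappa}{\theta}\lambda^\theta,\qquad\lambda\to\infty.
\]
\end{Assumption}

\begin{theorem}\label{th:B}
If $g$ is Lipschitz on $\bar D$ and \eqref{eq:B} holds, then Assumption \ref{A2} holds with $\theta=1/2$ and $\kappa=B/\pi$.
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

The mild solution of \eqref{eq:model} satisfies
\[
u(T)=e^{-TL}u_0+Ff+\int_0^Te^{-(T-t)L}g\,dw(t),\qquad F=r(L),\quad r(\lambda)=\int_0^Te^{-\lambda s}R(T-s)\,ds.
\]
By Assumption \ref{A1}, for $\lambda\ge\lambda_1/4$,
\begin{equation}\label{eq:r}
r(\lambda)\ge c/\lambda,\qquad|r^{(j)}(\lambda)|\le C_Rj!\,\lambda^{-j-1},\qquad\lim_{\lambda\to\infty}\lambda r(\lambda)=R_T.
\end{equation}
Averaging and reversing time give a standard Brownian motion $W$ such that
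\begin{equation}\label{eq:h}
h^N:=\frac1{N^2}\sum_ih^{(i)}-e^{-TL}u_0=Ff+\frac1N\xi,\qquad\xi=\int_0^Te^{-sL}g\,dW(s).
\end{equation}
The deviations of the $h^{(i)}$ from their mean are independent of $(f,h^N)$. Hence the posterior given \eqref{eq:data} is the posterior given $h^N$.

We will need the following off-diagonal bound, proved by the wave equation method of \cite{CGT}.

\begin{lemma}\label{lem:off}
Let Assumption \ref{A1} hold and fix $p\ge0$. If the supports of $\psi_1,\psi_2\in L^2(D)$ are at distance at least $\delta>0$, then
\[
\sup_{s>0}|\langle L^pF^{-1}e^{-sL}\psi_1,\psi_2\rangle|\le C\delta^{-2p-2}\|\psi_1\|\|\psi_2\|.
\]
\end{lemma}
\begin{proof}
Put $\Phi(z)=|z|^{2p}e^{-sz^2}/r(z^2)$ for real $|z|\ge\sqrt{\lambda_1}/2$. By \eqref{eq:r}, $|\Phi^{(j)}(z)|\le C_j|z|^{2p+2-j}$ uniformly in $s$. A smooth even dyadic partition of unity gives $\Phi=\sum_{k\ge0}\Phi_k$ on $|z|\ge\sqrt{\lambda_1}$, with $\Phi_k$ supported where $|z|\asymp2^k$. If $\mathcal F$ is the Fourier transform, then
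\[
\Phi_k(\sqrt L)=\frac1{2\pi}\int\mathcal F\Phi_k(t)\cos(t\sqrt L)\,dt.
\]
By finite speed of propagation, $\langle\cos(t\sqrt L)\psi_1,\psi_2\rangle=0$ for $|t|<c\delta$. Integration by parts gives
\[
\int_{|t|\ge c\delta}|\mathcal F\Phi_k|\,dt\le C_j2^{k(2p+2)}(1+2^k\delta)^{-j}.
\]
Take $j>2p+2$ and sum over $k$.
\end{proof}

\subsection{Bayesian inversion with the exact covariance}
Let $\Sigma$ be the covariance of $\xi$. The Cameron--Martin norms of the prior and the noise are
\[
\|f\|_{C_0}=\|C_0^{-1/2}f\|,\qquad\|h\|_\Sigma=\inf\Big\{\|v\|_2:h=\int_0^Tv(s)e^{-sL}g\,ds\Big\}.
\]
Define
\[
Jv=\frac1N\sum_n\frac{g_n\widehat v(\lambda_n)}{r(\lambda_n)}\varphi_n,\qquad
\mathcal V_N=\big\{v\in L^2(0,T):\|v\|_{\mathcal V_N}^2:=\|v\|_2^2+\|Jv\|_{C_0}^2<\infty\big\}.
\]
The space $\mathcal V_N$ is complete by Fatou's lemma, and it contains every $v\in L^2(0,T)$ that vanishes near $0$. Since $C_0^{-1/2}J$ is a contraction and $\tr C_0<\infty$, the operator $J:\mathcal V_N\to L^2(D)$ is Hilbert--Schmidt. Let $\iota:\mathcal V_N\to L^2(0,T)$ be the inclusion, and set
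\[
P_N=JJ^*,\qquad S_N=J\iota^*\iota J^*\le P_N,\qquad G_\delta=(I-P_NC_0^{-1})F^{-1}e^{-\delta L}\quad(\delta>0).
\]
The operator $G_\delta$ is bounded, and $G_\delta h^N$ minimizes
\[
N^2\|e^{-\delta L}h^N-Ff\|_\Sigma^2+\|f\|_{C_0}^2.
\]
This is the MAP functional of \cite[(2.12)]{SZ} for mollified data. Indeed, put $y=F^{-1}e^{-\delta L}h^N$ and $f=y-Jv$. Then we must minimize $\|v\|_2^2+\|y-Jv\|_{C_0}^2$, and the minimizer is $v=J^*C_0^{-1}y$.

Gaussian conditioning in Hilbert space is classical (\cite{Man}). We need the following explicit form of it.

\begin{theorem}\label{th:post}
Under Assumption \ref{A1}, the following limits exist in mean square as $\delta\downarrow0$.
\begin{itemize}
\item[(i)] $N^{-1}G_\delta\xi\to\zeta_N$, and $\zeta_N\sim\mathcal N(0,S_N)$.
\item[(ii)] If $f$ is drawn from the prior, then $G_\delta h^N\to\bar f_N$, and the posterior is $\mathcal N(\bar f_N,P_N)$.
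\end{itemize}
\end{theorem}
\begin{proof}
(i) The function $\omega(s)=N^{-1}G_sg$ is continuous on $(0,\infty)$, and $N^{-1}G_\delta\xi=\int_0^T\omega(s+\delta)\,dW(s)$. If $v$ vanishes near $0$ and $\psi\in L^2(D)$, then
\[
\int_0^Tv\langle\omega,\psi\rangle\,ds=\langle(I-P_NC_0^{-1})Jv,\psi\rangle=(v,J^*\psi)_{\mathcal V_N}-\langle Jv,JJ^*\psi\rangle_{C_0}=(v,J^*\psi)_2.
\]
Thus $\langle\omega,\psi\rangle=J^*\psi$ a.e.\ on $(0,T)$, and $\int_0^T\|\omega\|^2ds=\tr S_N<\infty$. Continuity of translations in $L^2$ and the It\^o isometry prove (i), with $\zeta_N=\int_0^T\omega\,dW$.

(ii) Write $f=\sum_nZ_nC_0^{1/2}\varphi_n$. The operator $H=C_0^{-1/2}P_N$ is Hilbert--Schmidt, so
\[
P_NC_0^{-1}e^{-\delta L}f=\sum_ne^{-\delta\lambda_n}Z_nH^*\varphi_n
\]
converges in mean square. Hence $\bar f_N$ exists and
\[
\langle\bar f_N-f,\psi\rangle=\int_0^TJ^*\psi\,dW-\sum_nZ_n\langle H\psi,\varphi_n\rangle.
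\]
This variable has variance $\|J^*\psi\|_2^2+\|JJ^*\psi\|_{C_0}^2=\langle P_N\psi,\psi\rangle$. Its covariance with $\langle h^N,\varphi_n\rangle/r(\lambda_n)$ is
$\langle JJ^*\psi,\varphi_n\rangle-\langle C_0^{1/2}H\psi,\varphi_n\rangle=0$.
Therefore $f-\bar f_N$ is independent of $h^N$ and has law $\mathcal N(0,P_N)$.
\end{proof}

For each $N$, fix a sequence $\delta_j\downarrow0$ along which both limits hold almost surely. From now on, $\bar f_N=\lim_jG_{\delta_j}h^N$ wherever this limit exists, and $\bar f_N=0$ elsewhere. We use this same estimator when $f$ is fixed.

\section{The limiting posterior covariance}
Assumptions \ref{A1} and \ref{A2} hold throughout this section. We rescale time, solve the limiting problem in a Hardy space, and then prove convergence of the spectrum.

\subsection{Rescaling}
Set
\[
\Lambda_N=\Big(\frac{\tau^2R_T^2N^2}{2\pi\kappa}\Big)^{\frac1{\alpha+\theta}},\qquad\varepsilon_N=\tau^2\Lambda_N^{-\alpha},\qquad
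m_N=\frac{R_T^2}{2\pi\kappa\Lambda_N^{1+\theta}}\sum_n\frac{g_n^2}{r(\lambda_n)^2}\delta_{\lambda_n/\Lambda_N}.
\]
Assumption \ref{A2}, \eqref{eq:r} and summation by parts give
\[
\sum_{\lambda_n\le\lambda}\frac{g_n^2}{r(\lambda_n)^2}\sim\frac{\kappa\lambda^{1+\theta}}{(1+\theta)R_T^2}.
\]
This sum vanishes for $\lambda<\lambda_1$. Consequently
\begin{equation}\label{eq:m}
m_N((0,X])\le CX^{1+\theta}\quad(X>0),\qquad m_N\to m_\infty:=\frac{\lambda^\theta d\lambda}{2\pi}\quad\text{weakly on bounded intervals}.
\end{equation}
For $N\le\infty$, let $\mathcal W_N$ be the Hilbert space of those $V\in L^2(0,\Lambda_NT)$ for which
\[
Q_N(V)=\|V\|_2^2+\int\lambda^\alpha|\widehat V|^2dm_N<\infty,
\]
where $\Lambda_\infty=\infty$. Define $\mathcal L_N:\mathcal W_N\to L^2(m_N)$ by $\mathcal L_NV=\widehat V$. For finite $N$, the substitution $v(s)=\Lambda_N^{1/2}V(\Lambda_Ns)$ gives
\begin{equation}\label{eq:scale}
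\|v\|_2=\|V\|_2,\qquad\|v\|_{\mathcal V_N}^2=Q_N(V),\qquad\|Jv\|^2=\varepsilon_N\|\mathcal L_NV\|_{L^2(m_N)}^2.
\end{equation}
Let $K_{N,\lambda}\in\mathcal W_N$ represent the functional $V\mapsto\widehat V(\lambda)$, and put
\[
\mathsf p_N(\lambda,\lambda')=\widehat K_{N,\lambda}(\lambda'),\qquad\mathsf s_N(\lambda,\lambda')=(K_{N,\lambda},K_{N,\lambda'})_2.
\]
These are the kernels of $\mathcal L_N\mathcal L_N^*$ and $\mathcal L_N\iota^*\iota\mathcal L_N^*$, where $\iota$ again denotes inclusion into $L^2$. We use the same letters for the operators. By \eqref{eq:scale},
\begin{equation}\label{eq:eig}
\mu_k(P_N)=\varepsilon_N\mu_k(\mathsf p_N),\qquad\mu_k(S_N)=\varepsilon_N\mu_k(\mathsf s_N).
\end{equation}

The next lemma gives, uniformly in $N$, the root-exponential decay familiar from Hankel operators (\cite{Wi}).

\begin{lemma}\label{lem:tail}
For all $N\le\infty$, $j\ge0$ and $k\ge1$,
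\[
\int_{(0,\infty)\setminus[2^{-j},2^j)}\mathsf p_N(\lambda,\lambda)\,dm_N\le C2^{-cj},\qquad\mu_k(\mathsf p_N)\le Ce^{-c\sqrt k}.
\]
\end{lemma}
\begin{proof}
Let $I=[X,2X)$. On the disc $|z-3X/2|\le X$ we have $|\widehat V(z)|\le X^{-1/2}\|V\|_2$. So the first $l$ terms of the Taylor series at $3X/2$ approximate $\widehat V$ on $I$ to within $2^{1-l}X^{-1/2}\|V\|_2$. By \eqref{eq:m}, $1_I\mathcal L_N$ is within $C2^{-l}X^{\theta/2}$ of an operator of rank at most $l$. Also $\|1_I\mathcal L_N\|\le X^{-\alpha/2}$, by the definition of $Q_N$. Therefore
\[
\int_I\mathsf p_N(\lambda,\lambda)\,dm_N=\|1_I\mathcal L_N\|_{HS}^2\le\sum_{l\ge0}\min\{X^{-\alpha},C4^{-l}X^\theta\}.
\]
This is at most $CX^\theta$ for $X\le1$, and at most $CX^{-\alpha}\log(2X)$ for $X\ge1$. Summing over dyadic $X$ proves the first bound.

Now take $l=j$ on the $2j$ dyadic intervals in $[2^{-j},2^j)$, and discard the rest. This approximates $\mathcal L_N$ with rank at most $2j^2$ and squared error at most $C4^{-j}2^{j\theta}+C2^{-cj}$. The second bound follows.
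\end{proof}

\begin{remark}\label{rem:link}
The hypotheses of \cite{ALS,Ma} imply $\|F\psi\|_\Sigma\le C\|\psi\|_{C_0}$. That inequality would bound $P_N$ below by a positive multiple of $C_0$, whose eigenvalues decay like a power. Lemma \ref{lem:tail} excludes this.
\end{remark}

\subsection{The three-term operator}
Put $b=\sqrt{\alpha+\theta}$ and $\vartheta=\pi\theta/b^2$. Let $\phi_b$ be Faddeev's quantum dilogarithm, normalized as in \cite[(33)]{KM}. We use these standard properties (\cite[Section 2.2 and Appendix A]{KM}). It is meromorphic, has no zeros or poles in $|\operatorname{Im}z|<(b+b^{-1})/2$, and satisfies
\begin{equation}\label{eq:phi}
\phi_b(z)\phi_b(-z)=1,\qquad\overline{\phi_b(z)}=\phi_b(-\bar z),\qquad\frac{\phi_b(z-ib^{\pm1}/2)}{\phi_b(z+ib^{\pm1}/2)}=2\cosh(\pi b^{\pm1}z).
\end{equation}
Moreover, $|\phi_b(x-iy)|\asymp e^{\pi y|x|}$ uniformly for $x\in\mathbb R$ and $0\le y\le b/2$. Define an operator $\rho$ on $L^2(\mathbb R)$ by the kernel
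\begin{equation}\label{eq:rho}
\rho(x,y)=\frac{\Psi(x)\Psi(y)}{2b\sin(\vartheta-i\pi(x-y)/b)},\qquad\Psi(x)=\Big|\phi_b\Big(x-\frac{i\alpha}{2b}\Big)\Big|^{-1}.
\end{equation}

\begin{remark}\label{rem:KM}
Proposition 2.8 of \cite{KM} gives the kernel of $\rho_{m,n}=(e^{\mathsf x}+e^{\mathsf y}+e^{-m\mathsf x-n\mathsf y})^{-1}$, where $[\mathsf x,\mathsf y]=i\hbar$. For $(m,n,\hbar)=(1,2\theta/\alpha,\pi\alpha)$, the parameters used there are $\mathsf b=b$ and $a=c=\alpha/(2b)$. Their kernel is then \eqref{eq:rho}, up to complex conjugation and a unimodular multiplier. By the cyclic symmetry \cite[(76)]{KM}, $\rho$ is also unitarily equivalent to $\rho_{m,m}$ with $m=\alpha/(2\theta)$ and $\hbar=2\pi\theta$. For $\theta=1/2$ this is \eqref{eq:three}. The proofs below use only \eqref{eq:rho}.
\end{remark}

\begin{lemma}\label{lem:rho}
The operators $\mathsf p_\infty$ and $\rho$ have the same nonzero eigenvalues $\rho_1\ge\rho_2\ge\cdots>0$, counted with multiplicity.
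\end{lemma}
\begin{proof}
We work with the complexified spaces.

Step 1: The Mellin transform. As in \cite{MP}, it diagonalizes the Laplace transform. Put
\[
\chi(t)=\sqrt{2\pi/b}\,e^{\pi t/b}\,\widehat V(e^{2\pi t/b}),\qquad\mathcal MV(z)=\int_{\mathbb R}\chi(t)e^{-2\pi izt}dt.
\]
For real $x$, first for compactly supported $V$ and then by continuity in $L^2$,
\[
\mathcal MV(x)=\Gamma(\tfrac12-ibx)\cdot\sqrt{\frac b{2\pi}}\int_0^\infty V(s)s^{-1/2+ibx}ds.
\]
The second factor is a unitary transform of $V$, and $|\Gamma(\frac12-ibx)|^2=\pi/\cosh(\pi bx)$. Hence $\mathcal M$ maps $L^2(0,\infty)$ onto $L^2(\mathbb R,\cosh(\pi bx)dx)$, and
\begin{equation}\label{eq:M}
\int2\cosh(\pi bx)|\mathcal MV(x)|^2dx=2\pi\|V\|_2^2,\qquad\int|\mathcal MV(x+iy)|^2dx=\int_0^\infty\lambda^{2by}|\widehat V|^2d\lambda.
\end{equation}
The second identity is Plancherel's theorem, and holds whenever its right side is finite.

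Step 2: Removing the weight. Let $\mathcal H$ be the Hardy space of the strip $0<\operatorname{Im}z<b/2$, with squared norm equal to the sum of the squared $L^2$ norms on the two edges. By the Paley--Wiener theorem, it consists of the Fourier transforms of those $\chi$ with $\int(1+e^{2\pi bt})|\chi|^2dt<\infty$. By Step 1,
\[
\mathcal M\mathcal W_\infty=\Big\{Y\in\mathcal H:\int\cosh(\pi bx)|Y(x)|^2dx<\infty\Big\}.
\]
Let $O(z)=\phi_b(z-ib/2)$. On the closed strip $c\le|O(z)|\le Ce^{C|z|}$, and \eqref{eq:phi} gives
\[
|O(x)|^2=2\cosh(\pi bx),\qquad|O(x+ib/2)|=1,\qquad|O(x+i\theta/(2b))|=1/\Psi(x).
\]
It follows that $O^{-1}\mathcal H\subset\mathcal M\mathcal W_\infty$. Conversely, let $Y\in\mathcal M\mathcal W_\infty$. For $0<\eta<1$, the function $e^{-\eta z^2}OY$ lies in $\mathcal H$, and its edge norms are bounded uniformly in $\eta$. Taking a weak limit gives $OY\in\mathcal H$. By \eqref{eq:M}, the map $V\mapsto(2\pi)^{-1/2}O\mathcal MV$ is therefore unitary from $\mathcal W_\infty$ onto $\mathcal H$.

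Step 3: The kernel. Let $\mathcal R:\mathcal H\to L^2(\mathbb R)$ be restriction to the line $\operatorname{Im}z=\theta/(2b)$. By \eqref{eq:M}, the unitary map of Step 2 turns $\mathcal L_\infty^*\mathcal L_\infty$ into $(\Psi\mathcal R)^*\Psi\mathcal R$. The operator $\mathcal R\mathcal R^*$ is the Fourier multiplier $e^{2\pi\theta t/b}/(1+e^{2\pi bt})$. Its kernel is
\[
\int_{\mathbb R}\frac{e^{2\pi\theta t/b-2\pi it(x-y)}}{1+e^{2\pi bt}}\,dt=\frac1{2b\sin(\vartheta-i\pi(x-y)/b)}.
\]
Thus $\Psi\mathcal R(\Psi\mathcal R)^*=\rho$. This operator is positive and injective, and it has finite trace by Lemma \ref{lem:tail}.
\end{proof}

\subsection{Convergence of the spectrum}
Put $\sigma_k=\mu_k(\mathsf s_\infty)$. Like the $\rho_k$, these numbers depend only on $\alpha$ and $\theta$.

\begin{theorem}\label{th:main}
Under Assumptions \ref{A1} and \ref{A2}, as $N\to\infty$,
\begin{equation}\label{eq:main}
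\sum_k\Big|\frac{\mu_k(P_N)}{\varepsilon_N}-\rho_k\Big|\to0,\qquad\sum_k\Big|\frac{\mu_k(S_N)}{\varepsilon_N}-\sigma_k\Big|\to0.
\end{equation}
Moreover, $\sigma_k\le\rho_k$ and
\begin{equation}\label{eq:virial}
\sum_k\sigma_k=\frac{\alpha}{\alpha+\theta}\tr\rho.
\end{equation}
In particular, the Bayes risk is $\tr P_N\sim\varepsilon_N\tr\rho$, and the posterior law of $\varepsilon_N^{-1}\|f-\bar f_N\|^2$ converges to that of $\sum_k\rho_kZ_k^2$.
\end{theorem}
\begin{proof}
Step 1: Convergence of the forms. We verify that $Q_N\to Q_\infty$ in the sense of Mosco (\cite{Mo}). If $V_N\rightharpoonup V$ in $L^2(0,\infty)$, then $\widehat V_N\to\widehat V$ locally uniformly on $(0,\infty)$. By \eqref{eq:m},
\begin{equation}\label{eq:lsc}
\liminf\|V_N\|_2^2\ge\|V\|_2^2,\qquad\liminf\int\lambda^\alpha\widehat V_N^2\,dm_N\ge\int\lambda^\alpha\widehat V^2dm_\infty.
\end{equation}
If $V$ has compact support in $(0,\infty)$, then $\widehat V$ is bounded and decays exponentially. Hence $V\in\mathcal W_N$ for large $N$, and $Q_N(V)\to Q_\infty(V)$.

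Such functions are dense in $\mathcal W_\infty$. Indeed, the translate $V(\cdot-\delta)$ has transform $e^{-\delta\lambda}\widehat V$, so it tends to $V$ in $\mathcal W_\infty$ as $\delta\downarrow0$. The transform of $V1_{(X,\infty)}$ is at most $\|V\|_2e^{-X\lambda}/\sqrt{2\lambda}$ in modulus, so this tail tends to zero in $\mathcal W_\infty$ as $X\to\infty$.

Step 2: Convergence of the kernels. The function $K_{N,\lambda}$ is the unique minimizer of $Q_N(V)-2\widehat V(\lambda)$, and
\[
\|K_{N,\lambda}\|_2^2\le Q_N(K_{N,\lambda})=\widehat K_{N,\lambda}(\lambda)\le1/(2\lambda).
\]
By Step 1, every weak limit point in $L^2$ minimizes $Q_\infty(V)-2\widehat V(\lambda)$. Hence $K_{N,\lambda}\rightharpoonup K_{\infty,\lambda}$, and the displayed identity gives $Q_N(K_{N,\lambda})\to Q_\infty(K_{\infty,\lambda})$. By \eqref{eq:lsc}, the two terms of $Q_N$ converge separately. So $K_{N,\lambda}\to K_{\infty,\lambda}$ strongly in $L^2$. The convergence is locally uniform in $\lambda$, because
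\[
\|K_{N,\lambda}-K_{N,\lambda'}\|_2\le\|e^{-\lambda\cdot}-e^{-\lambda'\cdot}\|_2.
\]
Thus $\mathsf p_N\to\mathsf p_\infty$ and $\mathsf s_N\to\mathsf s_\infty$ locally uniformly on $(0,\infty)^2$.

Step 3: Convergence of the eigenvalues. For $j\ge1$,
\[
\tr\mathsf p_N^j=\int\mathsf p_N(x_1,x_2)\cdots\mathsf p_N(x_j,x_1)\,dm_N^{\otimes j},
\]
and likewise for $\mathsf s_N$. Both integrands are bounded in modulus by $\prod_i\mathsf p_N(x_i,x_i)$. By Lemma \ref{lem:tail}, the contribution from outside a large compact cube is uniformly small. Step 2 and \eqref{eq:m} show that all these traces converge to their values at $N=\infty$.

The measures $\sum_k\mu_k(\mathsf p_N)\delta_{\mu_k(\mathsf p_N)}$ are supported in a fixed bounded interval, and we have shown that their moments converge. Hence they converge weakly, which gives $\mu_k(\mathsf p_N)\to\mu_k(\mathsf p_\infty)$ for every $k$. Since the traces also converge, Scheff\'e's lemma gives convergence in $\ell^1$. The same holds for $\mathsf s_N$. Now \eqref{eq:eig} and Lemma \ref{lem:rho} prove \eqref{eq:main}. The last sentence of the theorem follows because $\|f-\bar f_N\|^2$ has the posterior law of $\sum_k\mu_k(P_N)Z_k^2$.

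Step 4: The sum of the $\sigma_k$. Since $\mathsf s_\infty\le\mathsf p_\infty$, we have $\sigma_k\le\rho_k$. For $t>0$, let
\[
M_t(\lambda)=\sup_{V\in\mathcal W_\infty}\big\{2\widehat V(\lambda)-Q_\infty(V)-(t-1)\|V\|_2^2\big\},
\]
so that $M_1(\lambda)=\mathsf p_\infty(\lambda,\lambda)$. Substituting $V(s)=\eta V_1(\eta s)$ with $\eta^{\alpha+\theta}=t$ gives $M_t(\lambda)=M_1(\lambda/\eta)/(t\eta)$. Testing with $K_{\infty,\lambda}$ gives $M_t(\lambda)\ge M_1(\lambda)-(t-1)\mathsf s_\infty(\lambda,\lambda)$. After integration against $m_\infty$,
\[
t^{-\alpha/(\alpha+\theta)}\tr\rho\ge\tr\rho-(t-1)\sum_k\sigma_k\qquad(t>0).
\]
Equality holds at $t=1$, so the derivatives agree there. This is \eqref{eq:virial}.
\end{proof}

\section{Uncertainty quantification}
We now locate the posterior variance in $D$, and then compare credible balls with the error at a fixed source.

\subsection{The boundary layer}
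Song and Zhang observe that the variance of the data is small near $\partial D$. The posterior variance of the source behaves in the opposite way. Let $D_\delta=\{x\in D:\operatorname{dist}(x,\partial D)>\delta\}$.

\begin{theorem}\label{th:layer}
Let Assumption \ref{A1} hold, and let $g$ be Lipschitz and satisfy \eqref{eq:B}. Then
\[
\int_{D_\delta}\operatorname{var}[f(x)\mid h^N]\,dx\le\frac C{N^2\delta},\qquad0<\delta\le1.
\]
Consequently, for each $X>0$ and all large $N$, at most a fraction $C/X$ of $\tr P_N$ comes from points farther than $X\Lambda_N^{-1/2}$ from $\partial D$.
\end{theorem}
\begin{proof}
Put $g^{[2]}=g\,(1-2\operatorname{dist}(\cdot,\partial D)/\delta)_+$ and $g^{[1]}=g-g^{[2]}\in H_0^1(D)$. Since $|D\setminus D_\delta|\le C\delta$, we have $\|g^{[2]}\|^2\le C\delta$ and
\[
\int_0^\infty\|F^{-1}e^{-sL}g^{[1]}\|^2ds\le C\|L^{1/2}g^{[1]}\|^2\le C/\delta.
\]
Lemma \ref{lem:off} and the bound $\|F^{-1}e^{-sL}\|\le C/s$ give
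\[
\int_0^\infty\|1_{D_\delta}F^{-1}e^{-sL}g^{[2]}\|^2ds\le C\delta\int_0^\infty\min\{\delta^{-4},s^{-2}\}\,ds\le C/\delta.
\]
Thus $y(s)=1_{D_\delta}F^{-1}e^{-sL}g$ satisfies $\int_0^\infty\|y\|^2ds\le C/\delta$. For $v\in\mathcal V_N$ we have
\[
1_{D_\delta}e^{-\eta L}Jv=N^{-1}\int_0^Tv(s)y(s+\eta)\,ds,
\]
and we may let $\eta\downarrow0$. Since $\|\iota\|\le1$, it follows that $\|1_{D_\delta}J\|_{HS}^2\le CN^{-2}/\delta$. This is the first claim. The second follows from $\tr P_N\asymp\varepsilon_N\asymp N^{-2}\Lambda_N^{1/2}$.
\end{proof}

\subsection{Credible balls for a fixed source}
For $0<q<1$, let $\mathcal C_N$ be the $L^2(D)$ ball centred at $\bar f_N$ with posterior probability $q$. Define $t_q$ by $\mathbb P(\sum_k\rho_kZ_k^2\le t_q)=q$.

\begin{Assumption}\label{A3}
The source is fixed and $f=f_1+f_2$, where $\|f_1\|_{C_0}<\infty$ and $f_2\in L^2(D)$. Either $f_2=0$, or $f_2$ is supported in a compact subset of $D$ near which $a$, $a_0$ and $g$ are $C^\infty$.
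\end{Assumption}

\begin{theorem}\label{th:cover}
Under Assumptions \ref{A1}--\ref{A3}, $\varepsilon_N^{-1}\|\bar f_N-f\|^2$ converges in law to $\sum_k\sigma_kZ_k^2$, and
\[
\E\|\bar f_N-f\|^2\sim\frac{\alpha}{\alpha+\theta}\,\varepsilon_N\tr\rho,\qquad
\lim_{N\to\infty}\mathbb P(f\in\mathcal C_N)=\mathbb P\Big(\sum_k\sigma_kZ_k^2\le t_q\Big)\in(q,1).
\]
\end{theorem}
\begin{proof}
Step 1: The bias. We have $G_\delta Ff=e^{-\delta L}f-J\ell_\delta(f)$, where $\ell_\delta(f)=J^*C_0^{-1}e^{-\delta L}f$. We claim that $\ell(f)=\lim_{\delta\downarrow0}\ell_\delta(f)$ exists in $\mathcal V_N$, and that $\|\ell(f)\|_{\mathcal V_N}\to0$ as $N\to\infty$.

For $\psi\in L^2(D)$ and $v\in\mathcal V_N$,
\[
(\ell_\delta(\psi),v)_{\mathcal V_N}=\frac1N\int_0^Tv(s)k_\psi(s+\delta)\,ds,\qquad k_\psi(s)=\langle\psi,C_0^{-1}F^{-1}e^{-sL}g\rangle.
\]
If the continuous function $k_\psi$ is bounded on $(0,\infty)$, then $\ell(\psi)$ exists and has norm $O(1/N)$. This applies to finite combinations of eigenfunctions.

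It also applies to $f_2$. Choose $\chi\in C_c^\infty(D)$ equal to one near the support of $f_2$, and supported where $a,a_0,g$ are smooth. Then $\chi g$ is in the domain of every power of $L$, so its contribution to $k_{f_2}$ is bounded. The contribution of $(1-\chi)g$ is bounded by Lemma \ref{lem:off}.

If $\|\psi\|_{C_0}<\infty$, then $\ell_\delta(\psi)=(C_0^{-1/2}J)^*e^{-\delta L}C_0^{-1/2}\psi$. So $\ell(\psi)$ exists and has norm at most $\|\psi\|_{C_0}$. Approximating $f_1$ in this norm by finite combinations of eigenfunctions proves the claim.

By Theorem \ref{th:post}(i), almost surely
\[
\bar f_N-f=\zeta_N-J\ell(f),\qquad\|J\ell(f)\|^2\le\mu_1(P_N)\|\ell(f)\|_{\mathcal V_N}^2=o(\varepsilon_N).
\]
Theorem \ref{th:main} now gives the limit law and the mean square error.

Step 2: The coverage. Both $\sum\rho_kZ_k^2$ and $\sum\sigma_kZ_k^2$ have continuous distribution functions that increase strictly on $[0,\infty)$. Indeed, in each sum the first term has a positive density on $(0,\infty)$, and the remainder has $0$ in its support. Hence the squared radius of $\mathcal C_N$ is $(t_q+o(1))\varepsilon_N$. The coverage therefore has the stated limit, and that limit is less than one.

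Finally, $\sum\sigma_kZ_k^2\le\sum\rho_kZ_k^2$, and $\sigma_j<\rho_j$ for some $j$ by \eqref{eq:virial}. With positive probability, $\sigma_jZ_j^2<t_q<\rho_jZ_j^2$ and the other terms are so small that $\sum\sigma_kZ_k^2\le t_q$. Thus the limit exceeds $q$.
\end{proof}

\begin{remark}
The theorem applies to a discontinuous $f_2$ and to arbitrarily large $\alpha$. The reason is that the noise $F^{-1}\xi$ is smooth wherever the coefficients and $g$ are smooth inside $D$. The exact likelihood therefore attributes roughness there to the source. White noise has no such property.
\end{remark}

\section{Weighting formulas and variational inference}
We compare the exact posterior with the two kinds of approximation used in \cite{SZ}.

\subsection{Pointwise weights}
Fix $p\ge0$ and $0<\beta_-\le\beta_+$. For a nonrandom $\gamma>0$ and a nonrandom measurable weight $\beta_-\le\beta(x)\le\beta_+$, let $\mathcal Th$ minimize
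\[
\|\beta(h-Ff)\|^2+\gamma\|L^{p/2}f\|^2.
\]
The weights of \cite{SZ} equal one after sufficiently many iterations. The resulting functionals, with either the $L^2$ penalty or the penalty $\|f\|_{C_0}^2$, are of this form.

\begin{theorem}\label{th:weights}
Let Assumptions \ref{A1} and \ref{A2} hold, let $f$ be drawn from the prior, and put $\alpha'=\alpha-d/2$. There is $c>0$, independent of $N$, $\gamma$ and $\beta$, such that
\[
\E\|\mathcal Th^N-f\|^2\ge cN^{-2\alpha'/(\alpha'+\theta)}.
\]
In comparison, $\E\|\bar f_N-f\|^2\asymp N^{-2\alpha/(\alpha+\theta)}$.
\end{theorem}
\begin{proof}
Write $\gamma=X^{-p-2}$, and let $\Pi_X$ project onto the modes with $\lambda_n\le X$. Comparing the minimizer with $F^{-1}\Pi_Xh$ gives
\begin{equation}\label{eq:energy}
\|h-F\mathcal Th\|^2+\gamma\|L^{p/2}\mathcal Th\|^2\le C\big(\|(I-\Pi_X)h\|^2+X^{-2}\|F^{-1}\Pi_Xh\|^2\big).
\end{equation}
Since $\mathcal T$ is linear, the risk equals $\E\|(I-\mathcal TF)f\|^2+N^{-2}\E\|\mathcal T\xi\|^2$.

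Step 1: The first term. Take $h=F\varphi_n$ with $\lambda_n>X$ in \eqref{eq:energy}. As $F^2+\gamma L^p\ge cX^{-2}$, we obtain $\|\mathcal TF\varphi_n\|\le CX/\lambda_n$. Hence, for a large constant $C'$,
\[
\E\|(I-\mathcal TF)f\|^2\ge\frac{\tau^2}4\sum_{\lambda_n\ge C'X}\lambda_n^{-\alpha}\ge c(1+X)^{-\alpha'}.
\]

Step 2: The second term. We have $\E\langle\xi,\varphi_n\rangle^2\asymp g_n^2/\lambda_n$. By Assumption \ref{A2}, for $h=\xi$ the right side of \eqref{eq:energy} has expectation at most $CX^{\theta-2}$. Thus, for $0<\eta<1$ and $\eta X$ sufficiently large,
\[
\E\|F^{-1}\Pi_{\eta X}\xi-\Pi_{\eta X}\mathcal T\xi\|^2\le C\eta^2X^\theta,\qquad\E\|F^{-1}\Pi_{\eta X}\xi\|^2\ge c\eta^\theta X^\theta.
\]
Fix a small $\eta$. The triangle inequality gives $\E\|\mathcal T\xi\|^2\ge cX^\theta$ for all $X$ larger than some $X_0$.

The risk is therefore bounded below by a constant when $X\le X_0$, and by $c(X^{-\alpha'}+N^{-2}X^\theta)$ otherwise. Minimizing over $X$ completes the proof.
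\end{proof}

\subsection{Diagonal variational inference}
Partition $D$ into finitely many cells $D^j$ of positive measure, and put $e_j=|D^j|^{-1/2}1_{D^j}$. The coordinates $\langle f,e_j\rangle$ have posterior covariance matrix $\mathbf P=(\langle P_Ne_i,e_j\rangle)$. If $\mathbf P$ is singular, every nondegenerate Gaussian has infinite Kullback--Leibler divergence from their posterior. Otherwise, the diagonal Gaussian of least divergence has variances $d_j=1/(\mathbf P^{-1})_{jj}$. It is well known that these underestimate the true variances (\cite[Section 10.1.2]{Bi}). Here they lose all of the variance in the limit.

\begin{theorem}\label{th:vi}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $N$. Along any sequence of partitions with cell diameters tending to zero and $\mathbf P$ invertible,
\[
\sum_jd_j\to0,\qquad\text{while}\qquad\tr\mathbf P\to\tr P_N>0.
\]
\end{theorem}
\begin{proof}
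The projections onto the spans of the $e_j$ converge strongly to the identity, which gives the second limit. Order the cells so that $d_1\ge d_2\ge\cdots$. Then
\[
d_1\le\mathbf P_{11}\le\max_j\int_{D^j}\operatorname{var}[f(x)\mid h^N]\,dx\to0.
\]
The leading $k\times k$ block of $\mathbf P^{-1}$ has trace at most $k/d_k$. By the min--max principle, $d_k\le k\mu_k(\mathbf P)\le k\mu_k(P_N)$. This bound is summable by Lemma \ref{lem:tail}, so dominated convergence applies.
\end{proof}

\section{Examples}
We evaluate the constants for the two equations of \cite[Section 6]{SZ}. In both, $D=(0,\pi)$, $T=1$, $R(t)=e^t$ and $\theta=1/2$. We take $\tau=1$. Traces of three-term operators are studied in \cite{KM,OZ}; the ones needed here are elementary. We use the variable $t=\pi x/b$ in \eqref{eq:rho}, together with
\[
\Psi(x)^2=\frac{\phi_b(x+i\alpha/(2b))}{\phi_b(x-i\alpha/(2b))}.
\]

\begin{example}
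Let $Au=u''-xu$ and $g(x)=x$, so that $B=\pi^2$. Take $\alpha=1$. By \eqref{eq:phi}, $\Psi^2=1/(2\cosh t)$, and the kernel becomes
\[
\frac1{4\pi\sqrt{\cosh t\cosh t'}\,\sin(\pi/3-i(t-t'))}.
\]
Since $\int_{\mathbb R}dt/(\cosh t\cosh(t-z))=2z/\sinh z$,
\[
\tr\rho=\frac1{2\sqrt3},\qquad\tr\rho^2=\frac1{16\pi^2}\int_{\mathbb R}\frac{2z\,dz}{\sinh z\,(\sinh^2z+\frac34)}=\frac1{2\pi^2}\int_{\mathbb R}\frac{z\,dz}{\sinh3z}=\frac1{36}.
\]
Theorem \ref{th:main} gives
\[
\tr P_N\sim\frac1{2\sqrt3}\Big(\frac{\sqrt2\,\pi}{eN}\Big)^{4/3},\qquad\frac{(\tr P_N)^2}{\tr P_N^2}\to3.
\]
So the effective dimension of the posterior, measured by this ratio, tends to exactly three. The same limit holds for every equation satisfying our assumptions with $d=\alpha=1$ and $\theta=1/2$. By Theorem \ref{th:weights}, the weighted estimators have Bayes risk at least $c/N$.
\end{example}

\begin{example}
Let $Au=u''$ and $g=1/2$, so that $B=1/2$. The source is the trapezoid $f(x)=\frac12\min\{x,\pi/3,\pi-x\}$. Let $\chi$ be smooth, equal to one near the endpoints and zero on $[\pi/4,3\pi/4]$. Then $\chi f$ lies in the domain of every power of $L$, so Assumption \ref{A3} holds for every $\alpha$.

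For $\alpha=2$, \eqref{eq:phi} gives $\Psi^{-2}=2\cosh2t+2\cos(2\pi/5)$. Hence
\[
\tr\rho=\frac1{2\pi\sin(\pi/5)}\cdot\frac{\pi}{5\sin(2\pi/5)}=\frac2{5\sqrt5},\qquad\E\|\bar f_N-f\|^2\sim\frac8{25\sqrt5}(eN)^{-8/5}.
\]
The same asymptotic formula holds for the discontinuous source $1_{(\pi/3,2\pi/3)}$.

For comparison, consider any estimator $\sum_nt_n\langle h^N,\varphi_n\rangle\varphi_n$ with nonrandom $t_n$, which may even depend on $f$. For odd $n$, $\langle h^N,\varphi_n\rangle/r(\lambda_n)$ has variance of order $N^{-2}$. So the mean square error is at least
\[
c\sum_{n\text{ odd}}\min\{\langle f,\varphi_n\rangle^2,N^{-2}\}.
\]
For $n\equiv\pm1\pmod6$, $|\langle f,\varphi_n\rangle|$ is of order $n^{-2}$ for the trapezoid and $n^{-1}$ for the indicator. The error is therefore at least $cN^{-3/2}$ and $cN^{-1}$, respectively.
\end{example}

\section{Conclusions}
For complete terminal observations, the structure that makes $\Sigma$ ill-conditioned also carries information about the source. Under Assumption \ref{A1}, and for a Lipschitz intensity with nonzero boundary trace, the three questions have these answers:
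\begin{itemize}
\item {\bf Posterior covariance (Q1):} Its rescaled spectrum converges to that of \eqref{eq:three}, which depends only on the smoothness of the prior.
\item {\bf Uncertainty quantification (Q2):} The variance lies in a boundary layer. For sources satisfying Assumption \ref{A3}, credible balls have limiting coverage strictly between the nominal level and one.
\item {\bf Approximations (Q3):} Nonrandom weights bounded above and below lose a power of $N$ in Bayes risk. The diagonal variational covariance, when it exists, collapses under mesh refinement.
\end{itemize}
These results concern a known $g$ and data without additional measurement error. They do not assert that $\bar f_N$ is stable under such error, and they do not cover data-dependent weights or the random search stage of \cite{SZ}. It remains to determine how many sensors, and of what accuracy, are needed to attain the limit in Theorem \ref{th:main}.

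\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{th:B}}\label{app}
For smooth data, the statement is equivalent to the first boundary term of the heat content expansion (\cite{BG}). The following variational argument covers the present regularity.

\begin{proof}
Write $|z|_a^2=z\cdot az$, and let
\[
I(k)=\min\Big\{\int_D\big(|\nabla y|_a^2+k^2y^2\big)dx:y-g\in H_0^1(D)\Big\}.
\]
We first show that $I(k)\sim Bk$ as $k\to\infty$.

Step 1: The lower bound. Let $X$ be a smooth vector field with $|X|\le1$. Then $|\nabla y|_a^2+k^2y^2\ge k(a^{1/2}X)\cdot\nabla(y^2)$. Apply the divergence theorem to the minimizer $y$:
\[
I(k)\ge k\int_{\partial D}g^2X\cdot a^{1/2}\nu\,dS-C_Xk\|y\|^2.
\]
The last term is at most $C_XI(k)/k$ in modulus. Letting $k\to\infty$ and then taking the supremum over $X$ gives $\liminf I(k)/k\ge B$.

Step 2: The upper bound. Choose finitely many smooth $\chi_j\ge0$ with $\sum\chi_j\le1$ and $\sum\chi_j=1$ on $\partial D$. We take each $\chi_j$ supported in a chart where, after a rotation, $D=\{x_d>\Gamma_j(x')\}$ with $\Gamma_j$ Lipschitz. For smooth positive functions $\eta_j(x')$, put
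\[
\varrho_j=\eta_j(x')\big(x_d-\Gamma_j(x')\big),\qquad y=g\sum_j\chi_je^{-k\varrho_j}.
\]
Then $\nabla y=-kg\sum_j\chi_je^{-k\varrho_j}\nabla\varrho_j+O(1)$ in $L^2$. Let $n_j=|(-\nabla\Gamma_j,1)|_a$ on the boundary. Convexity and integration in $x_d$ give
\[
\limsup\frac{I(k)}k\le\lim_{k\to\infty}\sum_jk\int_D\chi_jg^2(1+|\nabla\varrho_j|_a^2)e^{-2k\varrho_j}dx=\sum_j\int(\chi_jg^2)(x',\Gamma_j)\,\frac{1+\eta_j^2n_j^2}{2\eta_j}\,dx'.
\]
Take for $\eta_j$ mollifications of $1/n_j$. The right side then tends to $\sum_j\int\chi_jg^2n_j\,dx'=B$.

Step 3: The spectral function. Minimizing mode by mode gives
\[
k^2\int_0^\infty\frac{dU(\lambda)}{\lambda+k^2}=\min_{z\in H_0^1(D)}\big\{\|L^{1/2}z\|^2+k^2\|g-z\|^2\big\}.
\]
Put $z=g-y$. By the triangle inequality, the square root of the right side differs by $O(1)$ from that of $\min_y\int_D(|\nabla y|_a^2+(a_0+k^2)y^2)dx$. This last minimum lies between $I(k)$ and $I((k^2+\|a_0\|_\infty)^{1/2})$. Thus
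\[
\int_0^\infty\frac{dU(\lambda)}{\lambda+t}\sim Bt^{-1/2},\qquad t\to\infty.
\]
Karamata's Tauberian theorem for Stieltjes transforms (\cite[Theorem 1.7.4]{BGT}) states that, for nondecreasing $U$, this is equivalent to
\[
U(\lambda)\sim\frac{B\sqrt\lambda}{\Gamma(1/2)\Gamma(3/2)}=\frac{2B}\pi\sqrt\lambda.\qedhere
\]
\end{proof}

\end{document}
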